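# Certifying Demographic Parity Tails: Exact Limits and a Critical Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic parity on a tail asks that predictions above a threshold $\alpha$ have the same law in every sensitive group. Le Nhat, Denis and Hebiri (2026) showed that $N$ unlabeled points reduce the additive violation of this constraint to $O(N^{-1/2})$, for every distribution. We determine how far such a guarantee can be strengthened. For criteria ranging from their additive one to the ratio of selection rates, we find the exact limiting risk of the best procedure with a distribution-free guarantee. The lower bound holds at each distribution, and one procedure attains it at all of them. For the ratio, localization creates a critical sample size that does not exist under full parity. Below it, nothing improves on capping all predictions at $\alpha$. For rare Gaussian tails we compute this sample size, including its constant.

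## 1. Introduction

Many predictions matter only when they are large: a high score triggers a treatment, a grant or an inspection. Le Nhat, Denis and Hebiri (2026), henceforth LDH, therefore impose demographic parity (DP) only above a threshold $\alpha$, a constraint they call *DP-tails*. Their post-processing equalizes the groups' rates of exceeding each $t\ge\alpha$ up to an expected error $O(N^{-1/2})$, without any assumption on the distribution.

This bound does not shrink with the tail. When the tail has mass below $N^{-1/2}$, it is compatible with selecting nobody from one group. One would prefer an error that is small relative to the selection rate, as in the four-fifths rule (Feldman et al., 2015).

Fairness alone is never the obstacle, since capping every prediction at $\alpha$ is exactly fair and needs no data. The question is how much accuracy is compatible with a given guarantee. We ask for unfairness at most $\epsilon$ with probability at least $1-\delta$, and the answer depends on the *budget*
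$$\lambda=\frac{N\epsilon^2}{2\log(1/\delta)}.$$

**Contributions.**

**i)** We identify the smallest limiting risk at each budget and each distribution, and give a procedure that attains it (Theorem 3.1). For the additive criterion, this shows that the rate of LDH cannot be improved, and it gives the best high-confidence constant. For the ratio criterion and scores with densities bounded above and below, the excess risk is of exact order $\lambda^{-3}$ at large budgets (Theorem 2.5).

**ii)** We show that the ratio criterion has a positive critical budget exactly when capping beats the best constant prediction (Theorem 2.4). Below this budget the calibration data are useless.

**iii)** For two Gaussian groups and an optimal tail mass $\tau\to0$, we locate the critical sample size up to a factor $1+o(1)$ (Theorem 4.1). For balanced groups it is about $1.98\log(1/\delta)/(\epsilon^2\tau)$. It is reached by a weighted lottery, and its constant stays bounded as the groups become unbalanced.

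**Related work.** The closest work is LDH, which builds on the optimal transport solution of fair regression (Chzhen et al., 2020; Le Gouic et al., 2020). Charpentier et al. (2026) prove additive high-probability bounds for parity at finitely many thresholds. Both studies of localized parity concern upper bounds. Minimax rates for fair learning are known (Chzhen and Schreuder, 2022; Zeng et al., 2024; Fukuchi, 2025), but they describe the worst case in a model, up to constants.

Li et al. (2023) certify classifiers with order statistics. Their minimal sample size concerns their own family of threshold rules under an additive criterion, whereas our lower bounds cover all procedures. We borrow randomized ranks from Chzhen and Schreuder (2022). Their exact parity holds on average over the calibration sample, while we study the predictor that is actually deployed.

Our lower bounds adapt an idea from data-driven optimization. A high-confidence guarantee forces robustness to nearby distributions (Van Parys et al., 2021), and at moderate confidence this becomes a variance penalty (Bennouna and Van Parys, 2021). We know of no earlier exact frontier or critical sample size of this kind for tail fairness.

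**Notation.** We write $\mathbf P,\mathbf E$ for the randomness of the data. The symbol $\mathbb E$ refers to a new individual, and $\mathbb E_s$, $\mathrm{Var}_s$ and the $L_2$ norm $\|\cdot\|_s$ are conditional on $S=s$. We use $0/0=0$ and $0^0=1$.

## 2. Statistical setting and optimal certified rule

**Certificates for DP-tails.** Let $(X,S)\in\mathbb R^d\times\mathcal S$, with $K=|\mathcal S|\ge2$ groups of known proportions $p_s>0$. Write $P=(P_s)$ for the laws of $X$ in the groups, and $f=\mathbb E[Y\mid X,S]$. As in LDH, the true distribution satisfies the following condition throughout.

**Assumption 2.1.** In each group, $f$ has a density and a finite second moment.

Let $Q_s$ be the quantile function of $f$ in group $s$, and $\bar Q=\sum_sp_sQ_s$. Let $U$ be the within-group rank, so that $U$ is uniform in each group and $f=Q_S(U)$.

A predictor $g$ may use an independent random seed. Its excess risk over $f$, selection probabilities and selection rates are
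$$\mathcal E(g)=\mathbb E(f-g)^2,\qquad \pi_t=\mathbb P(g>t\mid X,S),\qquad a_s(t)=\mathbb E_s\pi_t .$$
We call $g$ *tail-fair* if, for each $t\ge\alpha$, the rates $a_s(t)$ have a common value $a(t)$. For $\theta\in[0,1]$, let
$$\mathcal U_\theta(g)=\sup_{t\ge\alpha}\max_{s,s'}\frac{|a_s(t)-a_{s'}(t)|}{(a_s(t)\vee a_{s'}(t))^\theta}.$$
Then $\mathcal U_0$ is the criterion of LDH, and $\mathcal U_1\le1/5$ is the four-fifths rule at every threshold of the tail.

A procedure builds $\hat g$ from $N_s$ independent draws from each $P_s$, where $N=\sum_sN_s$ and $N_s/N\to p_s$.

**Definition 2.2.** A procedure is *$(\theta,\epsilon,\delta)$-certified* if $\mathbf P(\mathcal U_\theta(\hat g)>\epsilon)\le\delta$ for every family of feature laws.

If the procedure uses a separately trained estimator $\hat f$, the certificate must hold for every $\hat f$, as in LDH. Our lower bounds allow the procedure to know $f$ and to be designed for the particular $P$ at which its risk is measured.

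**Two reference rules.** The *cap* $f\wedge\alpha$ has risk $V_{\rm cap}=\mathbb E(f-\alpha)_+^2$. The *oracle* is the best tail-fair predictor. To describe it, put
$$D(u)=(\bar Q(u)-\alpha)_+^2-\sum_sp_s(\alpha-Q_s(u))_+^2 .$$
This function is nondecreasing. Let $\tau$ be the length of $\{u\in(0,1):D(u)>0\}$.

**Proposition 2.3.** The smallest risk of a tail-fair predictor is $V^*=V_{\rm cap}-\int_{1-\tau}^1D$. It is attained by the predictor $g^*$ that equals $\bar Q(U)$ if $U>1-\tau$ and $f\wedge\alpha$ otherwise.

This is the rule of LDH, and $1-\tau$ is the optimal proportion that they search for numerically. If $\tau=0$ the cap is optimal, so we assume $\tau>0$ from now on.

**Characterization of the frontier.** Put
$$v_{ss'}(\pi)=\frac{\mathrm{Var}_s\pi}{p_s}+\frac{\mathrm{Var}_{s'}\pi}{p_{s'}},\qquad \Lambda=\max_{s\ne s'}\Big(\frac1{p_s}+\frac1{p_{s'}}\Big).$$
Let $\mathcal G_\theta(\lambda)$ be the set of tail-fair predictors such that
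$$v_{ss'}(\pi_t)\le\lambda\,a(t)^{2\theta}\qquad\text{for all }t\ge\alpha,\ s\neq s'.\tag{1}$$
Define
$$V_\theta(\lambda)=\inf_{g\in\mathcal G_\theta(\lambda)}\mathcal E(g).$$
Section 3 proves that this is the best certified risk at budget $\lambda$. We first describe its two ends.

**Theorem 2.4 (Critical budget).** We have $V_\theta(0)=\min\{V_{\rm cap},\mathrm{Var}f\}$. Let $\lambda_c=\inf\{\lambda:V_\theta(\lambda)<V_\theta(0)\}$. Then
$$\lambda_c>0\quad\Longleftrightarrow\quad\theta=1\ \text{ and }\ V_{\rm cap}<\mathrm{Var}f .$$
In that case $\lambda_c\le\Lambda(1-\tau)/\tau$.

The inequality $V_{\rm cap}<\mathrm{Var}f$ holds whenever $\alpha\ge\mathbb Ef$, and it fails as $\alpha\to-\infty$. The critical budget is thus caused by localization.

The mechanism is as follows. For $\theta<1$, one can meet (1) by applying a useful rule to a small random share of the population. For $\theta=1$, such thinning leaves (1) unchanged. The selected individuals must then resemble their whole group, and their scores are too low to justify a prediction above $\alpha$.

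**Theorem 2.5 (Distance to the oracle).** Suppose, as in the risk bound of LDH, that each density of $f$ is supported on an interval and lies between two positive constants there.

(i) If $\theta\le1/2$, then $V_\theta(\lambda)=V^*$ if and only if $\lambda\ge\Lambda\sup_{0<x\le\tau}x^{1-2\theta}(1-x)$.

(ii) If $\theta>1/2$, then $V_\theta(\lambda)-V^*\asymp\lambda^{-3/(2\theta-1)}$ as $\lambda\to\infty$.

## 3. Estimation method and lower bounds

Write $L=\log(1/\delta)$.

### 3.1 Data-driven procedure

Set aside $\lceil\sqrt{N_s}\rceil$ pilot points in group $s$, and let $\hat Q_s$ be the empirical quantile function of $\hat f$ on them. The remaining $m_s-1$ points are used for ranking. For a new individual of group $s$, let $I$ be the number of these points with a smaller value of $\hat f$, breaking ties with independent uniform marks. Put $\hat U=(I+\omega)/m_s$, where $\omega$ is a fresh uniform variable.

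Let $k=\lceil L\rceil$ and $y_j=\alpha+j/k$ for $0\le j\le k^2$. A *lottery* is a family of functions
$$1\ge\varphi_{1s}\ge\dots\ge\varphi_{k^2s}\ge0$$
on $[0,1]$ whose integrals $a_j=\int\varphi_{js}$ do not depend on $s$. At rank $u$ it draws $J\in\{0,\dots,k^2\}$ with $\mathbb P(J\ge j)=\varphi_{js}(u)$. It predicts $y_J$ if $J\ge1$ and $\hat f\wedge\alpha$ if $J=0$.

With $\ell(z,0)=(z-\alpha)_+$ and $\ell(z,j)=|z-y_j|$ for $j\ge1$, its risk at exact ranks is
$$\mathcal E(\varphi;Q)=\sum_sp_s\,\mathbb E_s\,\ell(Q_s(U),J)^2 .$$

Put $m=\min_sm_s$, $L'=\log(K^2k^2/\delta)$ and $\beta=\sqrt{2L'/m}+L'/m$. A lottery is *admissible* if, whenever $a_j>0$ and $s\ne s'$,
$$\sqrt{2L'\Big(\frac{\mathrm{Var}\,\varphi_{js}}{m_s}+\frac{\mathrm{Var}\,\varphi_{js'}}{m_{s'}}\Big)}+\frac{L'}m\le\epsilon\,(a_j-\beta)_+^\theta .\tag{2}$$
Here variances are taken under the uniform law.

Let $\hat\varphi$ minimize $\mathcal E(\varphi;\hat Q)$ over admissible lotteries. Our estimator $\hat g^{\rm lot}$ applies $\hat\varphi$ at rank $\hat U$. The minimization is finite-dimensional, because averaging $\varphi$ over the pilot quantile cells preserves both the objective and (2).

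### 3.2 Theoretical analysis

**Theorem 3.1 (Exact frontier).** Fix $P$, $\alpha$ and $\theta$. Suppose that $N\to\infty$, $\epsilon\to0$, $\delta\to0$ and $N\epsilon^2/(2L)\to\lambda\in[0,\infty)$.

(a) Every sequence of $(\theta,\epsilon,\delta)$-certified procedures satisfies
$$\liminf\mathbf E\,\mathcal E(\hat g)\ge V_\theta(\lambda).$$

(b) The procedure $\hat g^{\rm lot}$ is certified for every $N$. If $\lambda>0$ and $\mathbf E\,\mathbb E(\hat f-f)^2\to0$, then
$$\mathbf E\,\mathcal E(\hat g^{\rm lot})\to V_\theta(\lambda).$$

**Consequences for the guarantee of LDH.** Suppose that a procedure has $\sup_P\mathbf E\,\mathcal U_0=o(N^{-1/2})$. By Markov's inequality, it is certified with some $\epsilon=o(N^{-1/2})$ and $\delta\to0$, so $\lambda=0$. Hence at *every* distribution it is asymptotically no better than the cap or a constant.

At the rate $N^{-1/2}$, and under the assumptions of Theorem 2.5, the smallest additive tolerance compatible with the oracle risk is
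$$\epsilon\sim\sqrt{\frac{2\Lambda\,\bar\tau(1-\bar\tau)\log(1/\delta)}N},\qquad\bar\tau=\tau\wedge\tfrac12 .$$
The guarantee can be strengthened to $\mathcal U_{1/2}$ at the same rate with no limiting loss of accuracy. This is impossible for every $\theta>1/2$.

**A finite-sample bound.** The next result also covers a fixed tolerance, such as the four-fifths rule.

**Theorem 3.2 (A ceiling on useful predictions).** Let $\epsilon\le1/5$ and $B_s=2+5\epsilon\sqrt{N_s/L}$. For any real numbers $q_s$, put
$$\rho=\alpha\vee\max_s\big\{q_s+B_s\|(f-q_s)_+\|_s\big\}.$$
Every $(1,\epsilon,\delta)$-certified procedure satisfies $\mathcal E(\hat g)\ge\mathbb E(f-\rho)_+^2$ with probability at least $1-\delta-K\delta^{1/4}$.

Minimizing the expression in braces over $q_s$ gives the higher-moment risk measure of Krokhmal (2007). The bound applies even when $f$ is already fair.

## 4. Critical sample size for rare tails

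We now let the threshold grow with $N$. Take two groups, with $f\sim\mathcal N(\mu_s,1)$ in group $s\in\{0,1\}$. The proportions and the means $\mu_0<\mu_1$ are fixed. Put $\gamma_0=\sqrt{p_0}$ and $\gamma_1=1-\sqrt{p_0}$. Appendix C shows that
$$\tau=1-\Phi(\alpha-\gamma_0\mu_0-\gamma_1\mu_1).$$
Define
$$N_c=\frac4{e^2}\,(p_0\gamma_0)^{-\gamma_0}(p_1\gamma_1)^{-\gamma_1}\,\frac{\log(1/\delta)}{\epsilon^2\tau}.$$

**Theorem 4.1 (Sharp threshold).** Suppose that $\alpha\to\infty$, $\alpha\epsilon\to0$ and $\delta\to0$ as $N\to\infty$.

(a) If $\limsup N/N_c<1$, every sequence of $(1,\epsilon,\delta)$-certified procedures satisfies
$$\mathbf P\big(\mathcal E(\hat g)\ge V_{\rm cap}\big)\to1 .$$

(b) If $\liminf N/N_c>1$, some sequence of $(1,\epsilon,\delta)$-certified procedures satisfies
$$\liminf\frac{V_{\rm cap}-\mathbf E\,\mathcal E(\hat g)}{V_{\rm cap}-V^*}>0 .$$

The inequality in (a) has no remainder term: with probability tending to one, there is no gain at all. The procedure in (b) is tuned to this model, although its certificate holds for all distributions. Its selection probability is a truncated logarithm of the rank counted from the top.

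Since $p_s\ge\gamma_s^2$, the product $(p_0\gamma_0)^{-\gamma_0}(p_1\gamma_1)^{-\gamma_1}$ always lies in $[1,8]$. The constant in $N_c$ therefore has no factor $1/\min_sp_s$, unlike the budget needed to reach the oracle in Theorem 2.5(i). The lottery compensates for a small group by spreading its selections over a wider range of ranks.

## 5. Conclusion

In the limit, a distribution-free certificate for DP-tails costs exactly as much as the variance constraint (1). The guarantee of LDH can be localized to the square root of the selection rate with no limiting loss of accuracy. A guarantee on ratios always has a cost under their density bounds, and below a critical sample size it removes the whole advantage over capping. Our exact constants require $\epsilon,\delta\to0$, and finding them at a fixed confidence level remains open.

# Supplementary Materials

**Appendix overview.** Appendices A, B and C prove the results of Sections 2, 3 and 4, respectively.

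## A. Proofs for the optimal rules

For $y\ge\alpha$, let
$$h_y(z)=(z-\alpha)_+^2-(z-y)^2=2\int_\alpha^y(z-t)\,dt-(\alpha-z)_+^2 .$$
This is the gain from predicting $y$ instead of capping. It is nondecreasing in $z$, and its derivative is 2-Lipschitz. Define
$$\Gamma(g)=\mathbb E[h_g(f)\mathbf 1_{g>\alpha}]=2\int_\alpha^\infty\mathbb E[\pi_t(f-t)]\,dt-\mathbb E[\pi_\alpha(\alpha-f)_+^2].\tag{3}$$
Fubini's theorem applies because the positive part of the integrand is integrable. Every predictor satisfies
$$\mathcal E(g)\ge V_{\rm cap}-\Gamma(g),\tag{4}$$
with equality if $g=f\wedge\alpha$ on $\{g\le\alpha\}$.

### A.1 Proof of Proposition 2.3

If $0\le\pi\le1$, $\mathbb E_s\pi=a$ and $\phi$ is nondecreasing, then $\mathbb E_s[\pi\phi(f)]\le\int_{1-a}^1\phi(Q_s)$. For a tail-fair $g$, this gives
$$\mathbb E[\pi_t(f-t)]\le\int_{1-a(\alpha)}^1(\bar Q-t)_+ .$$
The same inequality applies to the last term of (3), with $\phi(z)=-(\alpha-z)_+^2$. Hence, for each $y\in[\alpha,\infty]$,
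$$\Gamma(g)\le\int_{1-a(\alpha)}^1D_y+2\int_y^\infty\mathbb E[\pi_t(f-t)]\,dt,\tag{5}$$
where
$$D_y=2\int_\alpha^y(\bar Q-t)_+dt-\sum_sp_s(\alpha-Q_s)_+^2=D-(\bar Q-y)_+^2 .$$
Taking $y=\infty$ gives $\Gamma(g)\le\int_{1-\tau}^1D$. Since $\bar Q>\alpha$ wherever $D>0$, the rule $g^*$ is tail-fair and attains equality. ∎

### A.2 Proof of Theorem 2.4

Let $\kappa=(\mathbb Ef-\alpha)_+^2-\mathbb E(\alpha-f)_+^2$. If $\mathbb Ef>\alpha$, then $\kappa=V_{\rm cap}-\mathrm{Var}f$. If $\mathbb Ef\le\alpha$, then $\kappa<0$ and $V_{\rm cap}\le\mathbb E(f-\mathbb Ef)_+^2<\mathrm{Var}f$. Thus $\kappa<0$ exactly when $V_{\rm cap}<\mathrm{Var}f$.

*Zero budget.* If $\lambda=0$, then $\pi_t=a(t)$ almost surely, and (3) gives $\Gamma\le a(\alpha)\kappa$. So $V_\theta(0)\ge V_{\rm cap}-\kappa_+=\min\{V_{\rm cap},\mathrm{Var}f\}$. The cap or the constant $\mathbb Ef$ attains this value.

*Small budgets, when $\theta=1$ and $\kappa<0$.* Constraint (1) implies $\mathrm{Var}\,\pi_t\le\lambda a(t)^2$. By Cauchy–Schwarz, with $M=\lambda^{-1/4}$,
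$$\mathbb E[\pi_tf]\le a(t)\big(\mathbb Ef+\sqrt{\lambda\mathrm{Var}f}\big),$$
$$\mathbb E[\pi_\alpha(\alpha-f)_+^2]\ge a(\alpha)\big(\mathbb E[(\alpha-f)_+^2\wedge M]-M\sqrt\lambda\big).$$
Therefore $\Gamma\le a(\alpha)(\kappa+o(1))$ as $\lambda\to0$, uniformly on $\mathcal G_1(\lambda)$. This proves $\lambda_c>0$.

*Beating the cap, when $\kappa<0$.* Fix $x\in(0,\tau)$ and $\eta\in(0,1]$, and let $y=\bar Q(1-x)>\alpha$. Predict $y$ with probability $\eta\mathbf 1_{U>1-x}$, and cap otherwise. Since $h_y$ is nondecreasing, $\Gamma\ge\eta xD(1-x)>0$. Constraint (1) reads
$$\Lambda\eta^2x(1-x)\le\lambda(\eta x)^{2\theta}.$$
If $\theta<1$, this holds for any $\lambda>0$ once $\eta$ is small, so $\lambda_c=0$. If $\theta=1$, letting $x\uparrow\tau$ gives $\lambda_c\le\Lambda(1-\tau)/\tau$.

*Beating the constant, when $\kappa\ge0$.* Here $\mathbb Ef>\alpha$. Take $0<c<\mathbb Ef-\alpha$. Predict $\mathbb Ef+c$ with probability $\frac12+\eta(U-\frac12)$, and $\mathbb Ef-c$ otherwise. For any $\lambda>0$, (1) holds when $\eta$ is small. The risk is $\mathrm{Var}f+c^2-4c\eta\,\mathrm{Cov}(f,U)$. The covariance is positive, so the risk is below $\mathrm{Var}f$ for small $c$. Hence $\lambda_c=0$. ∎

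### A.3 Proof of Theorem 2.5

Each $Q_s$ is now bi-Lipschitz. Let $g$ be tail-fair. For $0<x<\tau$, put
$$t_x=\bar Q(1-x),\qquad A_x=\{U>1-x\},\qquad e_s(x)=\mathbb E_s|\pi_{t_x}-\mathbf 1_{A_x}| .$$
We first show that, for some $c>0$ independent of $g$,
$$\mathcal E(g)-V^*\ge c\int_0^\tau\sum_se_s(x)^2\,dx.\tag{6}$$

Take $y=\bar Q(1-\tau)\ge\alpha$ in (5). The function $D_y$ is nondecreasing, nonpositive before $1-\tau$ and nonnegative after it. So its integral in (5) is at most $\int_{1-\tau}^1D_y$, and
$$\mathcal E(g)-V^*\ge2\int_y^\infty r(t)\,dt,\qquad r(t)=\int_0^1(\bar Q-t)_+-\mathbb E[\pi_t(f-t)]\ge0 .$$
Because the selection rates are equal across groups,
$$r(t_x)=\sum_sp_s\mathbb E_s\big[|\pi_{t_x}-\mathbf 1_{A_x}|\,|Q_s(U)-Q_s(1-x)|\big].$$
A variable $W\in[0,1]$ of mean $e$ satisfies $\mathbb E_s[W|U-u_0|]\ge e^2/4$ for every $u_0$. The lower Lipschitz bounds and the change of variable $t=t_x$ now give (6).

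*(i)* The selection probabilities of $g^*$ are the indicators $\mathbf 1_{A_x}$ with $0\le x\le\tau$. So $g^*$ satisfies (1) under the stated condition on $\lambda$.

If the condition fails, then $\Lambda x(1-x)>\lambda x^{2\theta}$ on a compact interval of positive length in $(0,\tau)$. We have $|a(t_x)-x|\le e_s(x)$ and $|\mathrm{Var}_s\pi_{t_x}-x(1-x)|\le4e_s(x)$. Thus (1) keeps $\max_se_s(x)$ bounded away from zero on that interval, uniformly in $g$. By (6), $V_\theta(\lambda)>V^*$.

*(ii)* Suppose that $x\le1/5$ and $e_s(x)<x/4$. Then $a(t_x)\le5x/4$, and Cauchy–Schwarz on $A_x$ gives $\mathbb E_s\pi_{t_x}^2\ge9x/16$. Under (1),
$$x/4\le\mathrm{Var}_s\pi_{t_x}\le2\lambda x^{2\theta}.$$
So, for large $\lambda$, we have $e_s(x)\ge x/4$ for all $x<(8\lambda)^{-1/(2\theta-1)}$. The lower bound follows from (6).

For the upper bound, let $x_\lambda=(\Lambda/\lambda)^{1/(2\theta-1)}<\tau$. Every nonzero selection rate of $g^*\wedge t_{x_\lambda}$ is at least $x_\lambda$, so this predictor satisfies (1). Its risk exceeds $V^*$ by $\int_0^{x_\lambda}(t_x-t_{x_\lambda})^2dx=O(x_\lambda^3)$. ∎

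## B. Proofs of the lower bounds and of the certificate

### B.1 Technical tools

In the first two lemmas, $\pi_t$ and $a_s(t)$ belong to the random predictor $\hat g$ and are evaluated under the true law $P$.

**Lemma B.1.** Let $\hat g$ be $(\theta,\epsilon,\delta)$-certified, with $\epsilon,\delta\to0$, and let $s\ne s'$. Let $u_s,u_{s'}$ be nonrandom functions, possibly depending on $N$, that are centered in their groups and bounded by a constant $M$. Suppose that
$$\limsup\frac{\epsilon^2}{2L}\big(N_s\mathbb E_su_s^2+N_{s'}\mathbb E_{s'}u_{s'}^2\big)<1 .$$
Then, with probability tending to one, for all $t\ge\alpha$,
$$\mathbb E_s[u_s\pi_t]+\mathbb E_{s'}[u_{s'}\pi_t]\le(1+M\epsilon)\,(a_s(t)\vee a_{s'}(t))^\theta .$$

*Proof.* Define $P^\pm$ by $dP_s^\pm=(1\pm\epsilon u_s)dP_s$ and $dP_{s'}^\pm=(1\mp\epsilon u_{s'})dP_{s'}$, leaving the other groups unchanged. Let $A^\pm$ be the event that $\hat g$ has unfairness above $\epsilon$ when evaluated under $P^\pm$. Let $Z_\pm$ be the likelihood ratio of the sample under $P^\pm$ and $P$. The certificate gives $\mathbf E[Z_\pm\mathbf 1_{A^\pm}]\le\delta$.

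Choose $r<1$ larger than the upper limit in the hypothesis, and $\eta>0$ with $(1+\eta)r<1$. By Taylor's formula,
$$\log\mathbb E_s(1\pm\epsilon u_s)^{-\eta}\le(1+o(1))\tfrac12\eta(1+\eta)\epsilon^2\mathbb E_su_s^2 ,$$
and similarly for $s'$. For large $N$, Hölder's inequality gives
$$\mathbf P(A^\pm)^{1+\eta}\le\delta^\eta\,\mathbf EZ_\pm^{-\eta}\le e^{-\eta L(1-(1+\eta)r)}\to0 .$$

Let $T$ be the left side of the claimed inequality. Under $P^\pm$, the difference of the two selection rates is $a_s-a_{s'}\pm\epsilon T$, and each rate grows by a factor at most $1+M\epsilon$. Outside $A^+\cup A^-$, both differences are therefore at most $\epsilon(1+M\epsilon)(a_s\vee a_{s'})^\theta$ in absolute value. Subtracting one from the other proves the claim. ∎

**Lemma B.2.** Let $\hat g$ be $(1,\epsilon,\delta)$-certified with $\epsilon\le1/5$, and let $\psi\ge0$ be a nonrandom function in $L_2(P_s)$. Outside $\{\mathcal U_1(\hat g)>\epsilon\}$ and another event of probability at most $\delta^{1/4}$,
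$$\mathbb E_s[\pi_t\psi]\le B_s\|\psi\|_s\,a_s(t)\qquad\text{for all }t\ge\alpha .$$

*Proof.* We may assume $\|\psi\|_s>0$. Put $c=\sqrt{L/(2N_s)}/\|\psi\|_s$, and multiply $P_s$ by the density $w=(1+c\psi)/(1+c\,\mathbb E_s\psi)$. Then
$$\mathbb E_sw^{-1}=1+\mathbb E_s\frac{(w-1)^2}w\le1+c^2\|\psi\|_s^2 .$$
By Cauchy–Schwarz, the event that $\hat g$ has unfairness above $\epsilon$ under the modified law has $\mathbf P$-probability at most $(\delta e^{L/2})^{1/2}=\delta^{1/4}$.

Suppose the unfairness is at most $\epsilon$ under both laws. Comparing with an unchanged group $s'$ gives
$$\frac{a_s+c\,\mathbb E_s[\pi_t\psi]}{1+c\,\mathbb E_s\psi}\le\frac{a_{s'}}{1-\epsilon}\le\frac{a_s}{(1-\epsilon)^2}\le(1+3\epsilon)a_s .$$
Thus $\mathbb E_s[\pi_t\psi]\le a_s(3\epsilon/c+2\mathbb E_s\psi)\le B_s\|\psi\|_sa_s$. ∎

**Lemma B.3.** Let $\varphi_s,\varphi_{s'}:[0,1]\to[0,1]$ have the same integral $a$ and be independent of the ranking points, where $s\ne s'$. Let $A_s=\mathbb E_s\varphi_s(\hat U)$ be the realized selection rate. For every $P$, $\hat f$ and $L'>0$, each of the events
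$$A_s-A_{s'}>\sqrt{2L'\Big(\frac{\mathrm{Var}\,\varphi_s}{m_s}+\frac{\mathrm{Var}\,\varphi_{s'}}{m_{s'}}\Big)}+\frac{L'}m,\qquad a-A_s>\sqrt{\frac{2L'\,\mathrm{Var}\,\varphi_s}{m_s}}+\frac{L'}m$$
has probability at most $e^{-L'}$.

*Proof.* The probabilities $W_1,\dots,W_{m_s}$ of the rank cells are uniform spacings. They can be written $W_i=E_i/\sum_lE_l$, where the $E_i$ are independent standard exponentials and their sum is independent of $W$.

Let $b_i$ be the average of $\varphi_s-a$ on $((i-1)/m_s,i/m_s)$. Then $\sum_ib_i=0$, $|b_i|\le1$, $\sum_ib_i^2\le m_s\mathrm{Var}\,\varphi_s$, and
$$A_s-a=\sum_ib_iW_i=\mathbf E\Big[\frac1{m_s}\sum_ib_iE_i\,\Big|\,W\Big].$$
By Jensen's inequality, for $|z|<m$,
$$\log\mathbf Ee^{z(A_s-a)}\le-\sum_i\log\Big(1-\frac{zb_i}{m_s}\Big)\le\frac{z^2\,\mathrm{Var}\,\varphi_s/m_s}{2(1-|z|/m)} .$$
These bounds add over independent groups. A variable whose log-moment generating function is at most $vz^2/(2(1-cz))$ on $(0,1/c)$ exceeds $\sqrt{2vL'}+cL'$ with probability at most $e^{-L'}$ (Boucheron et al., 2013, Section 2.4). ∎

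### B.2 Proof of Theorem 3.1(a)

*Rounding.* Fix an integer $k$, independent of $N$, and the grid $y_j=\alpha+j/k$, $0\le j\le k^2$. Let $g^{(k)}=f\wedge\alpha$ on $\{g\le\alpha\}$. Elsewhere, let $g^{(k)}$ be $g\wedge y_{k^2}$ rounded up to the grid. Pointwise,
$$|f-g^{(k)}|\le|f-g|+1/k+(f-\alpha-k)_+ .$$
So rounding increases the root mean square error by at most some $r_k$, with $r_k\to0$. Moreover, $\mathcal E(g^{(k)})$ is an affine functional of $(\pi_{y_{j-1}})_{1\le j\le k^2}$ with integrable coefficients.

*Passing to a limit.* Take a subsequence along which $\mathbf E\,\mathcal E(\hat g)$ tends to its lower limit. Along a further subsequence, each averaged function $\mathbf E\pi_{y_{j-1}}$ converges weak-$*$ in $L_\infty$ to some $\pi^j$. The limits satisfy $1\ge\pi^1\ge\dots\ge\pi^{k^2}\ge0$. They define a predictor $g_\infty$ that takes a grid value at least $y_j$ with probability $\pi^j$ and is capped with probability $1-\pi^1$. Its risk is $\lim\mathbf E\,\mathcal E(\hat g^{(k)})$.

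*Checking the constraints.* Since $\mathbf E|a_s(t)-a_{s'}(t)|\le\epsilon+\delta$, the predictor $g_\infty$ is tail-fair. Fix $j$ and $s\ne s'$, and put $a=\mathbb E_s\pi^j$ and $v=v_{ss'}(\pi^j)$. For any $c>0$ with $\lambda c^2v<1$, Lemma B.1 applies to
$$u_s=c(\pi^j-a)/p_s,\qquad u_{s'}=c(\pi^j-a)/p_{s'} .$$
Take expectations in its conclusion at $t=y_{j-1}$. The left side is bounded, and its mean tends to $cv$. By Jensen's inequality, the mean of the right side has upper limit at most $a^\theta$. Hence $cv\le a^\theta$ for every such $c$. This forces $v\le\lambda a^{2\theta}$, including when $\lambda=0$.

So $g_\infty\in\mathcal G_\theta(\lambda)$, and
$$V_\theta(\lambda)^{1/2}\le\big(\liminf\mathbf E\,\mathcal E(\hat g)\big)^{1/2}+r_k .$$
Let $k\to\infty$. ∎

### B.3 Proof of Theorem 3.1(b)

*Certificate.* Condition on $\hat f$ and the pilot. Apply Lemma B.3 to every level, ordered pair of groups and single group, which makes $K^2k^2$ events. With probability at least $1-\delta$, all realized rates at level $j$ are at least $a_j-\beta$, and their differences are at most the left side of (2). Levels with $a_j=0$ have zero realized rates. Since $\{\hat g^{\rm lot}>t\}=\{J\ge j\}$ for $t\in[y_{j-1},y_j)$, we obtain $\mathcal U_\theta\le\epsilon$.

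*A good admissible lottery.* Fix $g\in\mathcal G_\theta(\lambda)$ of finite risk. We may assume that $g=f\wedge\alpha$ on $\{g\le\alpha\}$. If $a(\alpha)=0$, use the zero lottery. Otherwise choose $T>\alpha$ with $a(T)>0$. By dominated convergence, $T$ can be chosen so that $\mathcal E(g\wedge T)$ is arbitrarily close to $\mathcal E(g)$. For $\eta\in(0,1)$, put
$$\varphi_{js}(u)=\big\{(1-\eta)\,\mathbb E_s[\pi_{y_{j-1}}\mid U=u]+\eta\,a(y_{j-1})\big\}\mathbf 1_{y_{j-1}<T}.$$
With $\eta=0$, this lottery would have the risk of $g\wedge T$ rounded up to the grid. Thus
$$\mathcal E(\varphi;Q)\le\mathcal E(g\wedge T)+C_T\eta+o(1).$$

All its nonzero masses are at least $a(T)$. Also $L'\sim L$, $\beta=O(\epsilon)$ and $L'/m=O(\epsilon^2)$. Conditional expectation reduces variance, so (1) bounds the left side of (2) by $(1-\eta+o(1))\epsilon a_j^\theta$, uniformly over levels of nonzero mass. Hence $\varphi$ is admissible for large $N$.

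*Pilot error.* The loss $\ell$ is 1-Lipschitz in its first argument, and $\hat\varphi$ minimizes the pilot risk. Therefore
$$\mathcal E(\hat\varphi;Q)^{1/2}\le\mathcal E(\varphi;Q)^{1/2}+2\max_s\|\hat Q_s-Q_s\|_{L_2[0,1]} .$$
Each norm on the right is at most the empirical $L_2$ distance from $\hat f$ to $f$ on the pilot, plus the $\mathcal W_2$ distance between the empirical and true laws of $f$. The first term tends to zero in mean square by assumption. So does the second, because $\mathbf E\,\mathcal W_2^2(\mu_n,\mu)\to0$ for the empirical measures of any law $\mu$ with finite second moment (Bobkov and Ledoux, 2019).

*Rank error.* Let $U'$ be the population rank of $\hat f$ in its group, with ties broken by the marks, and let $Q'_s$ be its quantile function. Then $\hat f=Q_S'(U')$ and $\|Q'_s-Q_s\|_{L_2[0,1]}\le\|\hat f-f\|_s$.

Both $U'$ and $\hat U$ are uniform, and their difference tends to zero in probability. Approximating $Q_s$ in $L_2$ by continuous functions shows that $Q_S(U')-Q_S(\hat U)\to0$ in mean square. Hence $f-Q_S(\hat U)\to0$ in mean square. Finally,
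$$|f-\hat g^{\rm lot}|\le\ell(Q_S(\hat U),J)+|f-Q_S(\hat U)|+|\hat f-f| .$$
Given $\hat f$, the pilot and $S$, the rank $\hat U$ is uniform. So the first term on the right has mean square $\mathbf E\,\mathcal E(\hat\varphi;Q)$. It follows that
$$\limsup\mathbf E\,\mathcal E(\hat g^{\rm lot})\le\mathcal E(g\wedge T)+C_T\eta .$$
Let $\eta\to0$, optimize over $T$ and $g$, and combine with part (a). ∎

### B.4 Proof of Theorem 3.2

Apply Lemma B.2 to $\psi=(f-q_s)_+$ in each group. With the stated probability, $\mathbb E_s[\pi_tf]\le\rho\,a_s(t)$ for all $s$ and $t\ge\alpha$. Hence $\mathbb E[\pi_t(f-t)]\le0$ for all $t\ge\rho$. Now use (3) and (4) with $\rho$ in place of $\alpha$. ∎

## C. Proof of the sharp threshold

### C.1 Preliminary computations

Put
$$z=\alpha-\gamma_0\mu_0-\gamma_1\mu_1,\qquad\zeta_s=\mu_s+z,\qquad y=\sum_sp_s\zeta_s,\qquad\Delta=\gamma_1(\mu_1-\mu_0).$$
Then $\alpha-\zeta_0=\Delta$, $\zeta_1>\alpha$ and $y-\alpha=\gamma_0\Delta$. With $C=2\Delta\gamma_0(1+\gamma_0)$, we obtain
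$$\sum_sp_sh_y(\zeta_s)=D(\Phi(z))=0,\qquad p_sh_y'(\zeta_s)=C\gamma_s .\tag{7}$$
Moreover, $D(\Phi(z+v))=Cv+O(v^2)$, uniformly in $z$. Thus $\tau=1-\Phi(z)$. The hypotheses give $z\to\infty$ and $\epsilon=o(1/z)$.

For a standard normal $Z$, Mills' ratio gives
$$\tau^{-1}\,\mathbb P\big(z(Z-z)>v\big)\to e^{-v}\tag{8}$$
locally uniformly in $v$. For $v\ge0$ the left side is at most $e^{-v}$, so moments converge as well. In particular,
$$V_{\rm cap}-V^*\sim C\tau/z .\tag{9}$$

Finally, let $\nu=2e^{-2}\prod_s(p_s\gamma_s)^{-\gamma_s}$ and $w_s=\nu p_s\gamma_s/2$. These constants satisfy
$$\frac{N\epsilon^2\tau}{2L}=\nu\frac N{N_c},\qquad\sum_s\gamma_s\log w_s=-2 .\tag{10}$$

### C.2 Proof of Theorem 4.1(a)

Choose $r\in(0,1)$ with $\limsup N/N_c<r^2$. Put
$$q_s=\zeta_s+\frac{\log w_s}z,\qquad\psi_s=z(f-q_s)_+ .$$
By (8), $\mathbb E_s(\psi_s-R)_+^2\sim2\tau e^{-R}/w_s$ for each fixed $R\ge0$.

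Let $\bar a(t)=\sum_sp_sa_s(t)$. We work on the event $\mathcal U_1(\hat g)\le\epsilon$, where $|a_s(t)-\bar a(t)|\le2\epsilon\bar a(t)$.

*Step 1: the selected individuals cannot have high scores.* Let $u_s$ be $\gamma_s(\psi_s\wedge R)/(2r)$ minus its mean. This mean tends to zero. By (10),
$$\frac{\epsilon^2}{2L}\sum_sN_s\mathbb E_su_s^2\le(1+o(1))\,\frac{\nu N}{N_c}\sum_s\frac{p_s\gamma_s^2}{2r^2w_s}=(1+o(1))\,\frac N{r^2N_c}.$$
So Lemma B.1 applies. With probability tending to one, for all $t\ge\alpha$,
$$\sum_s\gamma_s\mathbb E_s[\pi_t(\psi_s\wedge R)]\le(2r+o(1))\,\bar a(t).$$

Since $B_s\sqrt\tau=O(1)$, Lemma B.2 bounds the contribution of $(\psi_s-R)_+$ by $C'e^{-R/2}\bar a(t)$ for large $N$, where $C'$ does not depend on $R$. Fix $R$ large enough. There is then a constant $b<2$ such that, with probability tending to one,
$$\sum_s\gamma_s\mathbb E_s[\pi_t\psi_s]\le b\,\bar a(t)\qquad\text{for all }t\ge\alpha .\tag{11}$$

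*Step 2: the gain is nonpositive.* If $\bar a(\alpha)=0$, then $\Gamma(\hat g)=0$. Otherwise let $e_s=\mathbb E_s[\pi_\alpha\psi_s]/\bar a(\alpha)$, so that $\sum_s\gamma_se_s\le b$. All remainders below are uniform on the event under consideration.

Put $\bar q=\sum_sp_sq_s$. Since $f\le q_s+\psi_s/z$ and $q_1-q_0$ is bounded, there is a constant $C_1$ such that
$$\mathbb E[\pi_t(f-t)]\le\bar a(t)(\bar q+C_1\epsilon-t)+\frac1z\sum_sp_s\mathbb E_s[\pi_t\psi_s].$$
By (11), this is nonpositive for
$$t\ge T:=\bar q+C_1\epsilon+\frac2{z\min_s\gamma_s}=y+O(1/z).$$
For $t\le T$, replace the first parenthesis by its positive part and use $\pi_t\le\pi_\alpha$. Integration gives
$$\frac2{\bar a(\alpha)}\int_\alpha^\infty\mathbb E[\pi_t(f-t)]\,dt\le(y-\alpha)^2+\frac{2(y-\alpha)}z\sum_sp_s(\log w_s+e_s)+o(1/z).$$

For large $N$ we have $q_0<\alpha$, and convexity gives $(\alpha-f)_+^2\ge(\alpha-q_0)^2-2(\alpha-q_0)\psi_0/z$. Keeping only group 0,
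$$\frac{\mathbb E[\pi_\alpha(\alpha-f)_+^2]}{\bar a(\alpha)}\ge p_0\Delta^2-\frac{2p_0\Delta}z(\log w_0+e_0)+o(1/z).$$

Subtract the two displays. By (7), the constant terms cancel, and the coefficient of $(\log w_s+e_s)/z$ is $C\gamma_s$. Then (10) and (11) give
$$\frac{z\,\Gamma(\hat g)}{\bar a(\alpha)}\le C\sum_s\gamma_s(\log w_s+e_s)+o(1)\le C(b-2)+o(1).$$
This is negative for large $N$, and (4) concludes the proof. ∎

### C.3 Proof of Theorem 4.1(b)

*Construction.* Choose $1<r<\liminf N/N_c$. For $\xi>0$, define
$$\phi_s(\xi)=c\,rw_s\min\Big\{R,\ \log_+\frac1{rw_s\xi}\Big\},$$
where $c=c(R)>0$ is small enough that $\phi_s\le1$. Direct integration gives
$$\int\phi_s=c(1-e^{-R}),\qquad\sum_s\frac1{p_s}\int\phi_s^2\le c^2r\nu .$$
As $R\to\infty$, (10) also gives
$$\frac1c\sum_s\gamma_s\int\phi_s(\xi)\log\frac1\xi\,d\xi\longrightarrow\sum_s\gamma_s\big(2+\log(rw_s)\big)=\log r>0 .$$
Fix $R$ so large that $G:=\sum_s\gamma_s\int\phi_s(\xi)\log(1/\xi)\,d\xi>0$ and $r(1-e^{-R})^{-2}<\liminf N/N_c$.

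Compute $\hat U$ from the score $f$, using all calibration points, and put $\hat\xi=(1-\hat U)/\tau$. Predict $y$ with probability $\phi_S(\hat\xi)$, and predict $f\wedge\alpha$ otherwise.

*Certificate.* For large $N$, the nominal selection rate is $a=c\tau(1-e^{-R})$ in both groups. Apply Lemma B.3 with $L'=L+\log4$, and note that $L'/m=O(\epsilon^2\tau)$. For every distribution, with probability at least $1-\delta$,
$$|A_0-A_1|\le c\tau\epsilon\big(\sqrt{rN_c/N}+o(1)\big),\qquad A_s\ge(1-O(\epsilon))\,a .$$
By the choice of $R$, this gives $\mathcal U_1\le\epsilon$ for large $N$. For the finitely many remaining values of $N$, use the cap.

*Gain.* Let $\xi=(1-U)/\tau$, let $M$ bound the supports of the $\phi_s$, and fix $\eta>0$. Consider the event
$$H=\{\hat\xi\le M,\ \xi>\hat\xi+\eta\}.$$
Given the new individual, the number of calibration scores above its own is binomial with parameters $N_s$ and $\tau\xi$. On $H$ we have $\xi>\eta$, and this number is at most $m_s\tau\xi M/(M+\eta)$. Chernoff's bound shows that the conditional probability of $H$ is at most $e^{-c_\eta N\tau}$ for some $c_\eta>0$. Now $N\tau\gtrsim L/\epsilon^2\gg z^2$ and $\mathbb E|h_y(f)|=O(z^2)$. So $H$ contributes $o(\tau/z)$ to the expected gain.

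On $\{\hat\xi\le M\}\setminus H$, (8) gives, uniformly,
$$f\ge Q_s\big(1-\tau(\hat\xi+\eta)\big)=\zeta_s+\frac1z\Big(\log\frac1{\hat\xi+\eta}+o(1)\Big).$$
Use the monotonicity of $h_y$ and expand it at $\zeta_s$. Since $\hat U$ is uniform and the $\phi_s$ have equal integrals, the constant terms cancel by (7). We obtain
$$V_{\rm cap}-\mathbf E\,\mathcal E(\hat g)=\mathbf E\,\Gamma(\hat g)\ge\frac{C\tau}z\Big(\sum_s\gamma_s\int\phi_s(\xi)\log\frac1{\xi+\eta}\,d\xi+o(1)\Big).$$
Divide by $V_{\rm cap}-V^*$, use (9), and let $\eta\to0$. The lower limit in Theorem 4.1(b) is at least $G>0$. ∎
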